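# What an early stopping rule can see: smoothed discrepancies and matrix–vector products for polynomial decay kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an algorithm for kernel regression can learn about the data from $Q$ products with the Gram matrix, made in $P$ passes. Suppose that the eigenvalues decay regularly like $i^{-1/s}$, that the eigenvectors are uniformly random, and that each product carries a Gaussian error of any fixed polynomially small size. We prove that, asymptotically, every adaptive randomized algorithm sees only the first $QP^{2s}n^\varepsilon$ spectral coefficients of the data and a bounded number of smoothed discrepancies of the remaining ones, with *integer* smoothing parameters. We deduce the exact exponents of the cost of adaptation at smoothness $\nu>s/2$, and of signal detection under a budget for $\nu\ge1/2$. These consequences concern exact products, fixed design and Gaussian noise of known level, in the worst case over Gram matrices with nearly the given spectrum.

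**Keywords.** Non-parametric regression, kernels, stopping rules, sufficiency, query complexity.

**Résumé.** Pour un spectre à décroissance polynomiale régulière, des vecteurs propres aléatoires et des produits légèrement bruités, tout algorithme utilisant $Q$ produits matrice-vecteur en $P$ passes ne voit asymptotiquement que $QP^{2s}n^\varepsilon$ coefficients spectraux et un nombre borné de résidus lissés d'ordre entier. Nous en déduisons, dans le pire cas et à niveau de bruit connu, les exposants du coût de l'adaptation ($\nu>s/2$) et de la détection ($\nu\ge1/2$).

**Mots-clés.** Régression non-paramétrique, noyaux, règles d'arrêt, exhaustivité, complexité.

## 1 Introduction

In kernel regression, estimators are usually computed by iterative algorithms whose expensive step is a product with the Gram matrix $K$. An early stopping rule (ESR) should end the iterations near the best one without paying for those that follow. It therefore matters which statistics the rule can afford to look at.

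Earlier work follows three main lines. The first thresholds the empirical risk. This is the discrepancy principle [2–5], which is cheap but leaves a remainder of order $n^{-1/2}$. The second smooths the residual before thresholding it [1, 4, 6–8]. For eigenvalues of order $i^{-1/s}$, Averyanov and Celisse [1] weight the squared residual by the fractional power $K^s$ and state an oracle inequality with remainder $O(1/n)$. Their statistic is written in terms of the full eigendecomposition. The third line consists of lower bounds. Those of Blanchard, Hoffmann and Reiß [3] apply to rules that observe the leading spectral coefficients and the unsmoothed residual. Smoothed rules escape these bounds by observing more. In all three lines the available information is an assumption, and is not derived from the amount of computation.

In the present work we derive it. For regular polynomial decay, random eigenvectors and products of polynomial precision, Theorem 3.1 reduces every algorithm, for every purpose, to a randomized function of the leading coefficients and of integer-smoothed discrepancies. Computational lower bounds then become ordinary testing arguments. In this way we obtain the worst-case cost exponents of adaptation (Theorem 3.2) and of detection (Theorem 3.4), with matching procedures.

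The closest results come from query complexity. Krylov methods are optimal among deterministic methods for linear equations [9], and randomized lower bounds for linear systems are given in [10, 11]. The general tool for randomized algorithms is the reduction of Chewi et al. [12] to block Krylov methods. It replaces $Q$ products by about $Q^2$, which changes the exponents when the spectrum decays polynomially. Our proof avoids this loss by treating the small error in each product as a fresh random probe. That small errors change the behaviour of Krylov methods goes back to Greenbaum [13].

Section 2 describes the model, Section 3 states the results, and Section 4 proves them.

## 2 Statistical framework

We observe
$$Y=F^*+\sigma\xi\in\mathbb R^n,\qquad \xi\sim\mathcal N(0,I),$$
with $\sigma>0$ fixed and known. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_n^2=\|\cdot\|^2/n$.

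Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $1\ge\mu_1\ge\dots\ge\mu_n$. Throughout, for fixed $s\in(0,1)$ and $c_0\ge1$,
$$c_0^{-1}i^{-1/s}\le\mu_i\le c_0i^{-1/s},\qquad \mu_i-\mu_{i+1}\le c_0i^{-1-1/s}.\tag{1}$$
The normalized Gram matrix of the Sobolev kernel $\min(x,x')$ on the design $x_i=i/n$, used in [1], has such a spectrum with $s=1/2$.

Gradient descent and its smoothed discrepancy are
$$F^t=Y-(I-K/2)^tY,\qquad R_{\theta,t}=\|K^{\theta/2}(Y-F^t)\|_n^2 .$$

**Algorithms.** An algorithm knows $Y$, $\sigma$ and $\Lambda$. It accesses $K$ only by sending vectors $v$ with $\|v\|\le1$ and receiving $Kv+\eta g$, where $g\sim\mathcal N(0,I)$ is drawn afresh. The products are *exact* if $\eta=0$. The vectors of one *pass* are chosen together, from the earlier answers and private randomness. All other computation is free.

We denote by $Q$ the number of products and by $P\le Q$ the number of passes. The *transcript* consists of $Y$, the queries, the answers and the output. It includes any decision to stop.

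**Classes.** Fix $A>0$, as large as desired. Let $\mathcal K$ be the set of symmetric matrices whose $i$-th eigenvalue lies between $(1-n^{-A})\mu_i$ and $(1+n^{-A})\mu_i$ for all $i$. The source classes are
$$\mathcal F_\nu(K)=\{K^\nu w:\|w\|_n\le1\}.$$
The value $\nu=1/2$ corresponds to the unit ball of the RKHS. The minimax rate for $\mathbb E\|\hat F-F^*\|_n^2$ is $n^{-2\nu/(2\nu+s)}$.

## 3 Main results

### 3.1 What an algorithm can see

For $z\in\mathbb R^n$ define
$$\mathsf S_{m,k}(z)=\Big((z_i^2)_{i\le m},\ \Big(\frac1n\sum_{i>m}\mu_i^\theta z_i^2\Big)_{\theta=0,1,\dots,k}\Big).$$
When $z$ holds the coefficients of $Y$ in the eigenbasis, the second part lists the smoothed discrepancies of the spectral cut-off estimator of rank $m$.

**Theorem 3.1.** *Assume (1), fix $\varepsilon,A>0$ and let $\eta=n^{-A}$. There are an integer $k$ and a sequence $\epsilon_n\to0$, depending only on $\varepsilon,A,s,c_0$, with the following property.*

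*Take any algorithm making at most $Q$ products in at most $P$ passes, $1\le P\le Q$. Let $\mathcal L_z$ be the law of its transcript when $K=U\Lambda U^\top$ and $Y=Uz$, with $U$ uniform on the orthogonal group. If $m=QP^{2s}n^\varepsilon$, then for all $z,z'\in\mathbb R^n$,*
$$\mathsf S_{m,k}(z)=\mathsf S_{m,k}(z')\quad\Longrightarrow\quad \mathrm{TV}(\mathcal L_z,\mathcal L_{z'})\le\epsilon_n .$$

This is a sufficiency statement. Knowing only $\mathsf S_{m,k}(z)$, one can pick any vector with the same statistic and run the algorithm on it. This reproduces the law of the transcript up to $\epsilon_n$, whatever the signal and the noise in $z$. In particular, the algorithm knows no more about a fractional discrepancy than $\mathsf S_{m,k}$ reveals.

### 3.2 The cost of adaptation

From now on in this section, products are exact. Call an algorithm *$\nu_0$-adaptive* if, for every $\nu\ge\nu_0$, its risk is at most $n^{-2\nu/(2\nu+s)+o(1)}$ uniformly over $K\in\mathcal K$ and $F^*\in\mathcal F_\nu(K)$. Its $Q$ and $P$ may depend on the data. Put
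$$a=\frac1{s+\max(2\nu_0,s)},\qquad \tau^*=\max\Big\{\frac{1+(1-s)a}{1+2\nu},\ \frac{2(1-s)a}{2-s}\Big\}.\tag{2}$$

The optimal rule uses only $\theta=0$ and $\theta=1$. Let $R'_{\theta,t}$ be the discrepancy computed from an independent simulated noise vector $\sigma\xi'$ in place of $Y$, as in Monte Carlo trace estimation [14]. Let $\hat T$ be the first power of two $T\ge(n^{(1-s)a}\log^2n)^{2/(2-s)}$ for which either $T\ge n^{1/s}$, or both
$$R_{0,T}-R'_{0,T}\le\frac{\sigma^2(\sqrt n\log n+T^s)}n\quad\text{and}\quad R_{1,T}-R'_{1,T}\le\frac{\sigma^2}{n^{1+(1-s)a}}.\tag{3}$$
An iterate $t\le\hat T$ is then selected by Lepski's method [15]. Section 4.6 gives the details and computes the iterates with far fewer than $\hat T$ products.

**Theorem 3.2.** *Assume (1), and let $\nu\ge\nu_0>0$ and $\nu>s/2$.*

*(i) For every $\nu_0$-adaptive algorithm and every $\varepsilon>0$ there are $K\in\mathcal K$ and $F^*\in\mathcal F_\nu(K)$ on which, with probability tending to one,*
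$$QP^{2s}\ge n^{s\tau^*-\varepsilon}.$$

*(ii) For every $\pi\in[0,1]$, rule (3) has an implementation, not depending on $\nu$, with risk $O(n^{-2\nu'/(2\nu'+s)})$ on $\mathcal F_{\nu'}(K)$ for every $\nu'\ge\nu_0$. Uniformly over $K\in\mathcal K$ and $F^*\in\mathcal F_\nu(K)$, with probability tending to one and up to powers of $\log n$, it uses*
$$Q\le n^{s\tau^*/(1+2s\pi)},\qquad P\le n^{\pi s\tau^*/(1+2s\pi)}.$$

This determines the whole trade-off between products and passes. Since $P\le Q$, the least number of products has exponent $s\tau^*/(1+2s)$. For $\nu=\nu_0$ we have $\tau^*=1/(2\nu+s)$. For $\nu>\nu_0$ the value is strictly larger, so adaptation has a polynomial cost throughout that range.

**Corollary 3.3.** *Assume (1). Suppose that, for some $c>0$ and uniformly over $K\in\mathcal K$ and $F^*$, an algorithm satisfies*
$$\mathbb E\|\hat F-F^*\|_n^2\le n^{o(1)}\inf_t\mathbb E\|F^t-F^*\|_n^2+n^{-1/2-c}.$$
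*Then for every $\varepsilon>0$ there is $K\in\mathcal K$ such that, for $F^*=0$ and with probability tending to one, $Q\ge n^{\frac{1-s}{(2-s)(1+2s)}-\varepsilon}$.*

For the Sobolev spectrum, any implementation of a guarantee like [1, Theorem 3.3] that is valid on $\mathcal K$ thus needs about $n^{1/6}$ products on pure noise, where the oracle needs none.

### 3.3 The cost of detection

**Theorem 3.4.** *Assume (1). Let $\nu\ge1/2$, $0<\tau<2/(4\nu+s)$ and*
$$\varphi=\max\Big\{\frac12,\ \frac{\nu(2+(2-s)\tau)}{1+2\nu}\Big\}.$$
*Consider tests with exact products and $QP^{2s}\le n^{s\tau+o(1)}$, of $F^*=0$ against $F^*\in\mathcal F_\nu(K)$ with $\|F^*\|_n^2\ge n^{-\varphi'}$. Errors are maximized over $K\in\mathcal K$ and over the alternative. If $\varphi'<\varphi$, some test has both errors tending to zero. If $\varphi'>\varphi$, the errors of every test sum to at least $1-o(1)$.*

As $\tau$ increases to $2/(4\nu+s)$, $\varphi$ reaches the unconstrained testing exponent $4\nu/(4\nu+s)$ of Ingster [16].

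## 4 Proofs

Throughout, $n$ is large. We use the standard fact that the singular values of an $N\times Q$ standard Gaussian matrix, $N\ge Q$, lie within $\sqrt N\pm(\sqrt Q+u)$ with probability at least $1-2e^{-u^2/2}$.

### 4.1 Reduction to inner products

Changing signs of coordinates of $z$ does not change $\mathcal L_z$. For Theorem 3.1 we may therefore assume that $m<n$ and $z_i=z_i'$ for $i\le m$. We may also assume that $\|z\|=\|z'\|=1$ and that exactly $Q$ queries are made. Set
$$\delta=\varepsilon/6,\qquad \Gamma=n/\eta,\qquad \rho_0=(Qn^{3\delta})^{-1/s},\qquad \rho=\rho_0P^{-2}n^{-\delta},\qquad \rho'=\rho n^{-\delta}.$$
By (1), $\mu_i\le\rho'n^{-\delta}/2$ for $i>m$, and the gaps between eigenvalues below $x$ are $O(x^{1+s})$. Hence:

**(D)** For $x\in[\rho',\rho_0]$, every subinterval of $[0,x]$ of length $xn^{-\delta}$ contains at least $Qn^\delta$ eigenvalues.

We reveal $U$ progressively, as is done in [12]. At each moment $U$ is known on a subspace and is uniformly distributed on its complement. A query therefore becomes, in the eigenbasis, a known combination of earlier vectors plus a multiple of a uniform direction orthogonal to them. We generate that direction by projecting and normalizing an independent standard Gaussian vector $h_i$. In each pass we convert all queries before the answers. An answer is mapped back to the original basis using its inner products with the earlier vectors and an independent uniform direction.

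From now on we work in the eigenbasis. Let the columns of $V,W,H,G$ be the queries, the answers, the $h_i$ and the error vectors $g_i$. Then
$$W=\Lambda V+\eta G,\qquad V=O+WC,\tag{4}$$
where the columns of $O$ lie in $\operatorname{span}(z,H)$, and $C_{ji}=0$ unless $j$ belongs to an earlier pass than $i$.

The coefficients of each query are functions of an independent seed and of the inner products among $z$, $H$ and the earlier answers. The transcript is a function of the seed and of the inner products among $z,H,W$. These functions are the same for $z$ and $z'$.

With $X=[z,H,G]$, (4) reads $V=XB+\Lambda VC$. Here $B$ stacks the coefficients of $O$ and the matrix $\eta C$.

### 4.2 A bound on the coefficients

**Lemma 4.1.** *With probability $1-o(1)$, we have $\|X\|\le3\sqrt n$, $\|B\|\le\Gamma^2$, and $\|C^j\|\le\Gamma\rho^{-j}$ for all $j\ge0$.*

*Proof.* Since $Q\le n^{1-\varepsilon}$, we may assume that $\|X\|\le3\sqrt n$ and that $[z,H]$ has smallest singular value at least $1/2$. Then $\|W\|\le4\sqrt n$. Put
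$$L=\lceil n^{\delta/3}\rceil,\qquad d=\lceil(3L+4)\log_2\Gamma\rceil,\qquad \rho_l=\rho_0(4d^2)^{-l},\qquad \bar l=\Big\lceil\frac{\log P}{\log L}\Big\rceil .$$
As $\bar l$ is bounded and $L^{\bar l}\le PL$, we have $\rho_{\bar l}\ge\rho$.

For a vector or matrix polynomial $\psi$ of degree at most $d$, write $|\psi|_l=\max_{[0,\rho_l/2]}\|\psi\|$. Markov's inequality for polynomials, iterated, gives
$$|\psi^{(j)}|_l\le\rho_{l+1}^{-j}|\psi|_l.\tag{5}$$
Let $\Pi_l$ project on the coordinates with eigenvalue at most $\rho_l/2$.

*Step 1: fresh errors cannot be cancelled.* For an interval $J$ of query indices, let $\mathcal O_J$ be spanned by the vectors $\Lambda^ju$, $j\le d+1$, where $u$ is $z$, a column of $H$, or an answer preceding $J$. This space has dimension $O(dQ)$ and is independent of the columns $G_J$. We claim that with probability $1-o(1)$, for all $J$, all $l\le\bar l$ and all vector polynomials $\psi(x)=\sum_{j\le d}\psi_jx^j$,
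$$\operatorname{dist}\Big(\Pi_l\sum_j\Lambda^jG_J\psi_j,\ \Pi_l\mathcal O_J\Big)\ge|\psi|_l.\tag{6}$$

Cut $[0,\rho_l/2]$ into cells of length between $\rho_ln^{-\delta}$ and twice that. By (D), we can choose $N=\lceil Qn^\delta\rceil$ coordinates in each cell. Note that $dQ=o(N)$. On these coordinates $G_J$ has norm at most $2\sqrt N$. After projecting off the restriction of $\mathcal O_J$, its smallest singular value is at least $\sqrt N/2$. These statements fail with probability $O(e^{-cN})$, so they hold for all cells, levels and intervals together.

Now take a point $x$ attaining $|\psi|_l$, restrict to its cell, and expand $\psi$ around $x$. The constant term contributes at least $\sqrt N|\psi|_l/2$ to the distance. By (5), the other terms have total norm at most
$$2\sqrt N\,(e^{8d^2n^{-\delta}}-1)|\psi|_l=o(\sqrt N)|\psi|_l .$$
This proves (6). The rest of the proof is deterministic.

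*Step 2: a consequence for resolvents.* Let $J$ consist of consecutive passes, and let $C_J$ be the corresponding principal submatrix. Suppose that
$$\|C_J\|\le\Gamma,\qquad \|(I-xC_J)^{-1}\|\le(2\Gamma^2)^L\quad\text{for complex }|x|\le\rho_l.\tag{7}$$
By Cauchy's estimates, the Taylor polynomial $\Psi$ of degree $d$ of this resolvent has error at most $\Gamma^{-4}$ on $|x|\le\rho_l/2$.

Put $\tilde O=V_J-W_JC_J$. Its columns are combinations of $z$, $H$ and answers preceding $J$, and $\|\tilde O\|\le5\sqrt n\,\Gamma$. By (4), the row of $W_J$ at an eigenvalue $x$ is the corresponding row of
$$(x\tilde O+\eta G_J)(I-xC_J)^{-1}.$$
Replacing the resolvent by $\Psi$ changes $\Pi_lW_J$ by at most $8n\Gamma^{-3}\le\eta/2$ in Frobenius norm. After this replacement, the term containing $\tilde O$ has its columns in $\Pi_l\mathcal O_J$. So (6) gives, for every vector $c$,
$$\operatorname{dist}(\Pi_lW_Jc,\ \Pi_l\mathcal O_J)\ge\eta|\Psi c|_l-\eta\|c\|/2.\tag{8}$$

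The left side is at most $4\sqrt n\|c\|$, whence $|\Psi|_l\le5\sqrt n/\eta$. Applying (5) at zero yields
$$\|(I-xC_J)^{-1}\|\le5e\sqrt n/\eta+1\le\Gamma\quad\text{for complex }|x|\le\rho_{l+1}.\tag{9}$$

*Step 3: induction on the scale.* Suppose that the columns of $C$ in the first $i$ passes have norm at most $2/\eta$, so that this part of $C$ has norm at most $\Gamma$. We show, for $l\le\bar l$, that every $J$ made of at most $L^l$ consecutive passes among these has resolvent bounded by $\Gamma$ on $|x|\le\rho_l$.

For $l=0$ this holds because $C_J=0$. Given the claim for $l$, split a set $J$ of at most $L^{l+1}$ passes into at most $L$ consecutive groups of at most $L^l$ passes. Let $D$ be the block diagonal part of $C_J$. Since $C_J-D$ is strictly block triangular,
$$(I-xC_J)^{-1}=\sum_{j<L}\big[(I-xD)^{-1}x(C_J-D)\big]^j(I-xD)^{-1}.$$
This gives (7). Then (9) is the claim for $l+1$.

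*Step 4: induction on the passes.* The hypothesis of Step 3 is trivial for $i=1$. If it holds for $i$, then (7), and hence (8), holds for $l=\bar l$ with $J$ equal to the first $i$ passes. A query of pass $i+1$ has norm at most one and equals $o+W_Jc$ with $o\in\mathcal O_J$. Since $\Psi(0)=I$, (8) gives $1\ge\eta\|c\|/2$. So the hypothesis holds for $i+1$.

Thus $\|C\|\le\Gamma$, and $\|(I-xC)^{-1}\|\le\Gamma$ for $|x|\le\rho$. Cauchy's estimates give the bound on $C^j$. Finally $\|B\|\le2\|O\|+\eta\|C\|\le\Gamma^2$. ∎

### 4.3 Moment matrices

Let $\Pi$ project on the coordinates with eigenvalue at most $\rho'$.

**Lemma 4.2.** *Fix $p\ge1$ and let $k\ge2p+\lceil1/\delta\rceil$. If $\mathsf S_{m,k}(z)=\mathsf S_{m,k}(z')$, then replacing $z$ by $z'$ in $X$ changes the law of $(X^\top\Pi\Lambda^jX)_{0\le j\le p}$ by $o(1)$ in total variation.*

*Proof.* Discard the rows outside the range of $\Pi$, divide $\Lambda$ by $\rho'$, and write $\Omega=[H,G]$. Call a row *low* if its eigenvalue is now at most $n^{-\delta}$. The vectors $z,z'$ agree on the other rows, and their low parts have equal moments up to order $k$.

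*Step 1: extracting Wishart matrices.* Fix distinct points $x_0,\dots,x_p\in(1/2,1)$. By (D), at least $Qn^\delta$ eigenvalues lie within $n^{-\delta}$ of each $x_i$.

Tverberg's theorem [17] says that any $(p+1)(N_0-1)+1$ points of $\mathbb R^p$ can be split into $N_0$ groups whose convex hulls intersect. Apply it to the points $(\mu,\dots,\mu^p)$ for the eigenvalues $\mu$ near $x_i$, with $N_0=\lfloor Qn^\delta/(p+1)\rfloor$. The square roots of the convex weights give $N_0$ unit vectors with disjoint supports. On their span $\mathcal S_i$, the compression of $\Lambda^j$ is a scalar $m_{ij}=x_i^j+o(1)$ for each $j\le p$, and $m_{i0}=1$. This use of Tverberg's theorem is borrowed from the construction of quantum codes in [18].

Condition on the component $\Omega^\perp$ of $\Omega$ orthogonal to all the $\mathcal S_i$. Inside $\mathcal S_i$ choose a subspace of dimension $N=N_0-(p+1)(2Q+1)$ orthogonal to $\Lambda^jz$ and to the columns of $\Lambda^j\Omega^\perp$ for $j\le p$. This choice does not involve the low rows.

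The component of $\Omega$ in this subspace creates no cross terms. It contributes exactly $m_{ij}S_i$ to $\Omega^\top\Lambda^j\Omega$. Here the $S_i$ are independent standard $2Q\times2Q$ Wishart matrices with $N$ degrees of freedom, independent of all other contributions. Note that $Q/N\to0$.

*Step 2: reduction to boundedly many rows.* From now on $z,z'$ denote the low parts. Put $k_0=p+\lceil1/\delta\rceil$ and
$$\mathcal E=\operatorname{span}\{\Lambda^jz,\Lambda^jz':j\le k_0\},\qquad \mathcal E^+=\sum_{j\le p}\Lambda^j\mathcal E,\qquad \mathcal E'=\mathcal E^+\ominus\mathcal E .$$
These spaces have bounded dimension. Let $\gamma$ be the component of $\Omega$ in $\mathcal E^+$, let $\gamma'$ be its component in $\mathcal E'$, and let $\Lambda_j$ be the compression of $\Lambda^j$ to $\mathcal E^+$. The low rows contribute to $\Omega^\top\Lambda^j\Omega$ the matrix $\gamma^\top\Lambda_j\gamma$, plus a function of $\gamma'$ and of the component orthogonal to $\mathcal E^+$.

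Define symmetric matrices $D_0,\dots,D_p$ by $\sum_im_{ij}D_i=\Lambda_j$ for $j\le p$. This system tends to an invertible Vandermonde system, with $\Lambda_0=I$ and $\|\Lambda_j\|\le n^{-\delta j}$. Hence $\sum_iD_i=I$. Moreover, $D_i$ is within $o(1)$ of $I$ times the value at zero of the $i$-th Lagrange polynomial of $x_0,\dots,x_p$. That value is nonzero, so each $D_i$ is definite.

Put $M_i=S_i+\gamma^\top D_i\gamma$. The moment matrices are a fixed function of
$$\big((M_i)_{i\le p},\ \gamma',\ (\gamma^\top\Lambda^jz)_{j\le p}\big)\tag{10}$$
and of independent variables whose law is the same for $z$ and $z'$. It suffices to compare the laws of (10).

*Step 3: the conditional law of $\gamma$.* Let $N'=N-2Q-1$. With probability $1-o(1)$ we have $N'M_i^{-1}=I+o(1)$ in operator norm for all $i$. Fix such matrices $M_i$.

The Wishart density is proportional to $(\det S)^{N'/2}e^{-\operatorname{tr}S/2}$ on $S\succ0$. Since $\sum_iD_i=I$, the exponential factors involving $\gamma$ cancel. The conditional density of $\gamma$ is therefore proportional to
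$$\exp\Big(\frac{N'}2\sum_i\Phi_i(\gamma M_i^{-1}\gamma^\top)\Big),\qquad \Phi_i(\Theta)=\log\det(I-D_i\Theta).\tag{11}$$
Here $\Phi_i=-\infty$ unless all eigenvalues of $I-D_i\Theta$ are positive. As $D_i$ is definite, $\Phi_i$ is concave on symmetric matrices.

Replace each $\Phi_i$ by its tangent at a small symmetric matrix $\Theta_i$. This turns (11) into a multiple of a centred Gaussian density, with covariance $\Sigma$ given by the first equation below. We choose $\Theta_i$ to be the mean of $\gamma M_i^{-1}\gamma^\top$ under that Gaussian law:
$$\Sigma^{-1}=\sum_i(I-D_i\Theta_i)^{-1}D_i\otimes N'M_i^{-1},\qquad \Theta_i=\operatorname{tr}_2\big[\Sigma(I\otimes M_i^{-1})\big].\tag{12}$$
Here $\operatorname{tr}_2$ is the trace over the factor $\mathbb R^{2Q}$.

We solve (12) more generally with $\Lambda_j$ replaced by $\zeta^j\Lambda_j$, for complex $|\zeta|\le n^\delta$. The resulting $D_i(\zeta)$ are bounded and still sum to $I$. For complex $(\Theta_i)$ in a small fixed ball, the first equation gives $\|\Sigma^{-1}-I\|\le1/2$. The right side of the second equation is then holomorphic and of size $O(Q/N)$. By Cauchy's estimates it is a contraction of the ball of half the radius. Iterating from zero gives a solution that is holomorphic in $\zeta$, real symmetric for real $\zeta$, and satisfies $\|\Sigma(\zeta)\|\le2$.

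Take $\zeta=1$. By concavity, (11) is proportional to the density of $\mathcal N(0,\Sigma)$ times a weight in $[0,1]$. Under this Gaussian law,
$$\mathbb E\|\gamma M_i^{-1}\gamma^\top-\Theta_i\|_F^2=O(Q/N^2).$$
By Taylor's formula, the logarithm of the weight is $O(Q/N)$ in probability. So the conditional law of $\gamma$ is within $o(1)$ of $\mathcal N(0,\Sigma)$ in total variation.

*Step 4: only moments matter.* Expand $\Sigma(\zeta)=\sum_l\zeta^l\Sigma_l$. The $\Sigma_l$ are symmetric, and $\|\Sigma_l\|\le2n^{-\delta l}$. Each $\Sigma_l$ is a sum of terms
$$\Lambda_{j_1}\cdots\Lambda_{j_u}\otimes(\text{a matrix}),\qquad j_1+\dots+j_u=l .$$
Indeed, this form of the Taylor coefficients is preserved by the sums, products, inverses, partial traces and limits used to solve (12).

For $j\le p$ and $l\le k_0-p$, every such product maps $\Lambda^jz$ to $\Lambda^{j+l}z\in\mathcal E$, and similarly for $z'$. Consider the isometry that sends $\Lambda^jz$ to $\Lambda^jz'$ for $j\le p$ and fixes $\mathcal E'$. The moments agree up to order $k_0+p$, and $\mathcal E\perp\mathcal E'$. Hence, for all $l\le k_0-p$, this isometry preserves the quadratic form of $\Sigma_l$ on
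$$\big(\operatorname{span}\{\Lambda^jz:j\le p\}\oplus\mathcal E'\big)\otimes\mathbb R^{2Q}.$$

In corresponding orthonormal bases, the last two components of (10) therefore have Gaussian approximations whose covariances, for $z$ and $z'$, differ by $O(1/n)$ in operator norm. These covariances are at least $I/2$ and have dimension $O(Q)$. The two Gaussian laws are thus $O(\sqrt Q/n)$ apart in total variation. ∎

### 4.4 Proof of Theorem 3.1

Let $p_0=\lceil5(A+1)/\delta\rceil$. Consider a modified run whose $i$-th answer is
$$w_i=\Lambda v_i+\eta g_i+r_i,\qquad r_i=-\Pi\Lambda^{p_0+1}X(BC^{p_0})_{\cdot i}.$$
By triangularity, $r_i$ is determined before $g_i$ is drawn.

As a function of the seed, $H$ and the earlier answers, $r_i$ can also be evaluated along the true run. There $g_j$ is replaced by $g_j-r_j/\eta$ in $X$. On the event of Lemma 4.1, induction on $i$ gives
$$\|r_i\|\le4\sqrt n\,\Gamma^3n^{-\delta p_0}\le\eta/n .$$
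Suppose the drift is switched off as soon as it exceeds $\eta/n$. The Kullback–Leibler divergence between that run and the true one is at most $Q/(2n^2)$. Hence the switch is used with probability $o(1)$, and the modified run is within $o(1)$ of the true run in total variation.

In the modified run, induction on the columns gives exactly
$$\Pi V=\sum_{j=0}^{p_0}\Pi\Lambda^jXBC^j,\qquad \Pi W=\eta\Pi G+\sum_{j=1}^{p_0}\Pi\Lambda^jXBC^{j-1}.$$
So, pass after pass, all inner products and all coefficients are functions of three independent objects: the seed, the rows $(I-\Pi)X$, and the matrices $(X^\top\Pi\Lambda^jX)_{j\le2p_0}$. The first two have the same law for $z$ and $z'$. Lemma 4.2 with $p=2p_0$ handles the third. All bounds are uniform in $z,z',Q,P$ and the algorithm. ∎

### 4.5 Lower bounds

We take $\sigma=1$; other values only change constants.

**Exact products.** Draw $K=U\Lambda U^\top+\eta E$, where $E$ is an independent symmetric Gaussian matrix with variance 1 off the diagonal and 2 on it. Let $F^*=U\beta$.

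The queries may be orthonormalized without adding passes. The components of $Kv_i$ along earlier queries are then known by symmetry. On the complement of the earlier queries, $Ev_i$ is a fresh Gaussian vector with covariance $I+v_iv_i^\top$. So exact products with $K$ can be simulated from noisy products with $U\Lambda U^\top$, and Theorem 3.1 applies to them.

Choose $\eta=n^{-A'}$ with $A'$ a large constant. With probability $1-o(1)$ we have $\|E\|\le3\sqrt n$. Then $K\in\mathcal K$, and $\|K^{-\nu}-U\Lambda^{-\nu}U^\top\|\le n^{O(1)}\eta\le1$. Consequently $F^*\in\mathcal F_\nu(K)$ whenever $\|\Lambda^{-\nu}\beta\|_n\le1/2$. We use this random instance below, with $m$ and $k$ from Theorem 3.1.

**Lemma 4.3.** *Let $T=n^\tau$ with $0<\tau<1/s$, and suppose $m=o(T^s)$. Let $\mathsf e=o(\sqrt n)$ be positive, and let $x_*=o(1/T)$ be an eigenvalue of $\Lambda$. Put $\Delta=\mathsf e\,x_*T$. In each of the following cases there are signals $\beta,\beta'$ whose transcripts are $o(1)$ apart in total variation, and $\beta'$ has a squared coefficient $\mathsf e$ at $x_*$.*

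*(a) $\Delta=o(T^{s/2})$. Here $\beta=0$, and $\beta'$ has no other nonzero coefficient.*

*(b) $\Delta=o(T^s)$. Here $\beta$ and the rest of $\beta'$ have squared norm $O(\Delta)$ and are supported on eigenvalues of order $1/T$.*

*Proof.* In case (b), choose eigenvalues $x_j=(j+o(1))/T$ for $j=1,\dots,k$. Solve $\sum_jc_jx_j^\theta=x_*^\theta$ for $\theta=1,\dots,k$. Then $\bar c=\max_j|c_j|=O(x_*T)$. At $x_j$, give $\beta$ the squared coefficient $\bar c\,\mathsf e$ and $\beta'$ the squared coefficient $(\bar c-c_j)\mathsf e$.

Put $\omega_0=\sqrt n$ and $\omega_\theta=T^{s/2-\theta}$ for $\theta\ge1$. In both cases, for $\theta=0,\dots,k$,
$$\Big|\sum_i\mu_i^\theta(\beta_i'^2-\beta_i^2)\Big|+\|\Lambda^\theta\beta\|+\|\Lambda^\theta\beta'\|=o(\omega_\theta).$$
So the $\theta$-th moments of $\beta+\xi$ and $\beta'+\xi$ differ by $o(\omega_\theta)$ in probability. We remove this difference by recoupling the noise.

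Choose disjoint blocks of coordinates beyond $m$ that avoid both supports. Block 0 has $N_0\asymp n$ coordinates of index at least $n/2$. For $j=1,\dots,k$, block $j$ has $N_j\asymp T^s$ coordinates with eigenvalues in $[j/T,(j+c)/T]$, for a small constant $c$. The squared norms of $\xi$ on these blocks are independent $\chi^2_{N_j}$ variables. They are independent of the directions within the blocks and of the moment difference.

Increasing the $j$-th squared norm by $\sqrt{N_j}$ changes the $\theta$-th moment by an amount that we write as $\omega_\theta J_{\theta j}$. For $\theta,j\ge1$, the matrix $(J_{\theta j})$ is close to the invertible matrix $(j^\theta)$, up to column factors of order one. Also $J_{00}\asymp1$, while $J_{0j}$ and $J_{\theta0}$ tend to zero for $j,\theta\ge1$ because $\tau<1/s$. Thus $(J_{\theta j})$ has a bounded inverse.

The moment difference is therefore cancelled by shifts of size $o(\sqrt{N_j})$, in probability, that are independent of the squared norms. Such a shift changes a $\chi^2_{N_j}$ law by $o(1)$ in total variation, since its density is unimodal with maximum $O(N_j^{-1/2})$. So the two data vectors can be coupled to have equal $\mathsf S_{m,k}$ with probability $1-o(1)$. Theorem 3.1 concludes. ∎

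**Proof of Theorem 3.2(i).** Choose $\nu_1\in[\nu_0,\nu]$ with $\nu_1>s/2$ and with $a_1=1/(2\nu_1+s)$ as close to $a$ as we wish. Let $\tau>0$ be smaller than the maximum in (2) evaluated at $a_1$. Then $\tau<a_1$. For a small $\alpha>0$ take
$$\mathsf e=n^{sa_1+\nu_1\alpha},\qquad x_*\asymp n^{-a_1+\alpha},\qquad\text{so that}\quad \Delta=n^{\tau-(1-s)a_1+O(\alpha)}.$$
We have $\mathsf e=o(\sqrt n)$, $x_*T\to0$ and $\mathsf e\,x_*^{-2\nu_1}=o(n)$.

If $\tau<2(1-s)a_1/(2-s)$, then case (a) of Lemma 4.3 applies. Otherwise $\tau<(1+(1-s)a_1)/(1+2\nu)$. Then case (b) applies because $\tau<a_1$, and moreover $\Delta T^{2\nu}=o(n)$. In both cases, with probability $1-o(1)$, $U\beta\in\mathcal F_\nu(K)$ and $U\beta'\in\mathcal F_{\nu_1}(K)$.

By adaptivity, $\|\hat F-F^*\|^2=o(\mathsf e)$ in probability under both signals. Since $\|\beta\|^2=o(\mathsf e)$ and $\|\beta'\|^2\ge\mathsf e$, the event $\|\hat F\|^2\le\mathsf e/4$ has probability tending to one under $\beta$ and to zero under $\beta'$.

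Take deterministic budgets with $Q_0P_0^{2s}\le n^{s\tau-c}$ for some $c>0$, and interrupt the algorithm when it would exceed either. By Lemma 4.3, the event
$$\{Q\le Q_0,\ P\le P_0,\ \|\hat F\|^2\le\mathsf e/4\}$$
has probability $o(1)$ under $\beta$ too. Hence so does $\{Q\le Q_0,P\le P_0\}$.

For $\tau$ close enough to $\tau^*$, a bounded number of such rectangles cover the region $QP^{2s}\le n^{s\tau^*-\varepsilon}$. Averaging over $(U,E)$ then provides a fixed instance. ∎

**Proof of Corollary 3.3.** Use the same argument in case (a), with $\nu_1$ close to $s/2$. It needs the risk bound $n^{sa_1-1+o(1)}$ only at $F^*=0$ and on $\mathcal F_{\nu_1}(K)$. Gradient descent with $t\asymp n^{a_1}$ has this risk, so the assumed inequality supplies the bound once $sa_1>1/2-c$. Letting $a_1$ tend to $1/(2s)$ gives $QP^{2s}\ge n^{(1-s)/(2-s)-\varepsilon}$. Finally use $P\le Q$. ∎

**Proof of Theorem 3.4, lower bound.** It suffices to treat $\varphi'$ slightly above $\varphi$. Let $\mathsf e=n^{1-\varphi'}$ and $T=n^{\tau'}$, with $\tau'$ slightly above $\tau$. Choose an eigenvalue $x_*\asymp(\mathsf e/n)^{1/(2\nu)}$ with $\mathsf e\,x_*^{-2\nu}\le n/4$.

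The inequality $\varphi'>\varphi$ gives $\mathsf e=o(\sqrt n)$ and $\mathsf e\,x_*T=o(T^{s/2})$. The inequality $\tau<2/(4\nu+s)$ gives $1-\varphi>s\tau/2$. Thus $T^{s/2}=o(\mathsf e)$, and hence $x_*T\to0$. Lemma 4.3(a) applies. ∎

### 4.6 Upper bounds

**Lemma 4.4.** *Fix $c,A'>0$ and $\pi\in[0,1]$. Let $K\in\mathcal K$, $n^c\le T\le2n^{1/s}$ and $q=\lceil T^{s/(1+2s\pi)}\rceil$. After one pass of $2q$ products, the following holds with probability at least $1-n^{-10}$. Any vector $(K+\lambda I)^{-1}y$ with $\lambda\ge1/T$, or $(I-K/2)^ty$ with $t\le T$, can be computed with error $O(n^{-A'})\|y\|$ from $O(q^\pi\log^2n)$ further products.*

*Proof.* We use Nyström preconditioning [19]. Let $\Omega$ be an $n\times2q$ standard Gaussian matrix, and put $\tilde K=K\Omega(\Omega^\top K\Omega)^+\Omega^\top K$. Then $0\preceq\tilde K\preceq K$. By [20, Section 10], applied to $K^{1/2}$, with probability $1-O(e^{-q})$,
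$$\|K-\tilde K\|\lesssim\mu_{q+1}+q^{-1}\sum_{i>q}\mu_i\lesssim q^{-1/s}.$$
(If $2q\ge n$, then $\tilde K=K$.) Preconditioned by $\tilde K+\lambda I$, the system has condition number $O(1+Tq^{-1/s})=O(q^{2\pi})$. Conjugate gradients solve it to any fixed polynomial accuracy in $O(q^\pi\log n)$ steps.

For the second vector we use a rational approximation of the kind introduced in [21]. For $t\ge1$ put $\lambda=14A'\log n/t$ and $u=x/(x+\lambda)$, and view $(1-x/2)^t$ as a function of $u$. For $x\in[0,2]$ it is at most $n^{-A'}$ when $u\ge1/8$. On the complex disc $|u|\le1/2$ it is bounded by $n^{7A'}$.

Its Taylor polynomial of degree $O(\log n)$ therefore has error at most $n^{-A'}$ on $[0,1/4]$ and is bounded by $n^{O(1)}$ on $[0,1]$. Multiply it by the polynomial $\mathbb P(\mathrm{Bin}(j,u)\le3j/16)$, with $j$ a large multiple of $\log n$. By Hoeffding's inequality, the product approximates $(1-x/2)^t$ within $O(n^{-A'})$ for all $x\in[0,2]$. It has degree $O(\log n)$ and coefficients $n^{O(1)}$. Evaluating it at $K(K+\lambda I)^{-1}$ takes $O(\log n)$ solves of polynomial accuracy. ∎

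We also use the Hanson–Wright and Gaussian tail inequalities in the following form. For a fixed $M\succeq0$ and $\sigma=1$, with probability at least $1-n^{-10}$,
$$\big|Y^\top MY-\xi'^\top M\xi'-F^{*\top}MF^*\big|\le\tfrac12F^{*\top}MF^*+O\big(\|M\|_F\sqrt{\log n}+\|M\|\log n\big).\tag{13}$$

**Proof of Theorem 3.2(ii).** All iterations considered are powers of two, at most $2n^{1/s}$. They are computed by Lemma 4.4 with $A'$ large enough that numerical errors are negligible in every inequality below.

By (1) and Gaussian concentration, there is a constant $c_1$ such that, with probability $1-O(n^{-9})$,
$$\|F^t-\mathbb EF^t\|^2\le v_t:=c_1(t^s+\log n)\quad\text{for all these }t.$$
Select the smallest $\hat t\le\hat T$ with $\|F^{\hat t}-F^t\|\le5\sqrt{v_t}$ for all $t\in[\hat t,\hat T]$. Output $F^{\hat t}$, projected on the ball $\|\cdot\|_n\le n$. Thanks to this projection, the exceptional events contribute $O(1/n)$ to the risk.

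Let $F^*\in\mathcal F_{\nu'}(K)$ with $\nu'\ge\nu_0$, and put $b_{\theta,t}^2=\|K^{\theta/2}(I-K/2)^tF^*\|^2$. Then $b_{\theta,t}^2\lesssim nt^{-2\nu'-\theta}$.

Apply (13) to $M=K^\theta(I-K/2)^{2T}$. For $\theta=0$ its last term is $O(\sqrt{n\log n})$. For $\theta=1$, (1) gives $\|M\|_F\lesssim T^{s/2-1}$, so its last term is $O(n^{-(1-s)a}/\log n)$ for every admissible $T$. Both are of smaller order than $n$ times the thresholds in (3).

*Risk.* Choose $t_*\asymp n^{1/(2\nu'+s)}$ with $b_{0,t_*}^2\le v_{t_*}$, and let $\bar t=\min(t_*,\hat T)$. The triangle inequality shows that $\hat t\le\bar t$ and
$$\|F^{\hat t}-F^*\|\le b_{0,\bar t}+6\sqrt{v_{\bar t}}.$$
It remains to show that $b_{0,\hat T}^2\lesssim t_*^s$ when $\hat T<t_*$. In that case both tests in (3) were passed, so
$$b_{0,\hat T}^2\lesssim\sqrt n\log n+\hat T^s,\qquad b_{1,\hat T}^2\lesssim n^{-(1-s)a}.$$
If $\nu'<s/2$, the first bound suffices. Otherwise $t_*\lesssim n^a$. Since $1-(1-x/2)^{2t_*}\le t_*x$, the second bound gives
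$$b_{0,\hat T}^2\le b_{0,t_*}^2+t_*b_{1,\hat T}^2\lesssim t_*^s .$$

*Cost.* On $\mathcal F_\nu(K)$, both tests pass at any admissible $T$ that exceeds a constant multiple of both $n^{1/(2\nu+s)}$ and $n^{(1+(1-s)a)/(1+2\nu)}$. Since $\tau^*\ge1/(2\nu+s)$, we get $\hat T\lesssim n^{\tau^*}\log^4n$. Only $O(\log^2n)$ vectors are computed, so Lemma 4.4 gives the stated $Q$ and $P$. ∎

**Proof of Theorem 3.4, upper bound.** If $\varphi'<1/2$, threshold $\|Y\|^2-n$, which needs no products.

Otherwise put $\mathsf e=n^{1-\varphi'}$, $T=n^\tau$ and $M=K(K+I/T)^{-1}$. Then $\|M\|_F\lesssim T^{s/2}$. Under the alternative, the source condition leaves squared norm at least $\mathsf e/2$ on eigenvalues above $x_*=(\mathsf e/2n)^{1/(2\nu)}$. Hence
$$F^{*\top}MF^*\ge\tfrac14\,\mathsf e\min(1,x_*T).$$
Because $\varphi'<\varphi$ and $\tau<2/(4\nu+s)$, this exceeds $T^{s/2}$ by a power of $n$. Reject when $Y^\top MY-\xi'^\top M\xi'>T^{s/2}\log^2n$. Both errors vanish by (13), and Lemma 4.4 meets the budget. ∎

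## 5 Conclusion

For regular polynomial decay, random eigenvectors and products of polynomial precision, we have bounded the information available to any matrix–vector algorithm. It consists of about $QP^{2s}$ spectral coefficients and boundedly many integer-smoothed discrepancies. The lower bounds that follow for adaptation and detection are attained. For adaptation, the two smoothing parameters $\theta=0$ and $\theta=1$ are enough.

The results concern black-box access to $K$, so they do not restrict methods that exploit known eigenvectors. They determine exponents, not logarithmic factors, and the statistical consequences assume fixed design and a known noise level. Exact products are covered only through an arbitrarily small polynomial uncertainty on the spectrum. Whether Theorem 3.1 itself holds with $\eta=0$ remains open.
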